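# Slingshot Updates Make Equilibrium Selection PSPACE-Hard in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which Nash equilibrium payoff-perturbed learning reaches when its anchoring, or *slingshot*, strategy is repeatedly replaced by the current strategy. With a fixed anchor and a vanishing perturbation, the selected equilibrium solves a convex program. We show that once the anchor is updated, self-play from the uniform strategy in a two-player zero-sum matrix game can simulate any polynomial-space computation. In particular, it is PSPACE-hard to decide which of two pure equilibria eventually receives 99% of the probability. This holds for the KL, reverse KL, $\alpha$- and Rényi perturbations, and also for Optimistic Multiplicative Weights Update. The proof makes the learning dynamics follow a billiard in a convex polyhedron, and makes the billiard run a reversible circuit. For the squared $\ell^2$-perturbation, we prove that approximating the selected equilibrium is NP-hard.

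## 1 Introduction

This study concerns learning algorithms with *last-iterate convergence*, whose actual strategies approach a Nash equilibrium. Such algorithms are attractive because the final strategy can be deployed without averaging. A zero-sum game may have many equilibria, however, and they can perform very differently against imperfect opponents. We would therefore like to know which one is learned.

Classical payoff perturbation has a simple answer. If the anchor stays fixed and the perturbation strength tends to zero, the perturbed equilibria converge to the equilibrium closest to the anchor (Facchinei & Pang, 2003). For the KL divergence and a uniform anchor, this is the maximum-entropy equilibrium.

A more recent approach keeps the strength constant and moves the anchor. It was introduced by Perolat et al. (2021), and it underlies the Stratego agent of Perolat et al. (2022). Abe et al. (2024) developed it into *Adaptively Perturbed Mirror Descent* (APMD). They proved that the idealized sequence of anchors approaches equilibrium for a wide family of divergences, but their theorems do not identify the limit. Zero-sum games are linear programs, and each anchor update solves a concave-convex problem. One might thus expect the limit to have a tractable description too.

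We show that it has none, unless standard complexity classes collapse. First, for the KL, reverse KL, $\alpha$- and Rényi divergences, we construct zero-sum matrix games in which self-play iterates a given Boolean circuit exponentially many times. Play then settles near a pure equilibrium that records the result. Predicting the limit is therefore PSPACE-hard, even to constant accuracy and from the uniform strategy. Second, the same games give hardness for Optimistic Multiplicative Weights Update (OMWU), and for the last iterate of APMD with a finite update interval. Finally, a separate construction gives NP-hardness for the squared $\ell^2$-perturbation.

## 2 Preliminaries

**Symmetric zero-sum games.** Let $A\in\mathbb R^{d\times d}$ satisfy $A^\top=-A$. Both players choose from the simplex $\Delta^d$, and a player who uses $z$ against $x$ receives $z^\top Ax$. This is a monotone game, and its equilibrium strategies form the polytope $\Pi^*=\{x\in\Delta^d:Ax\le0\}$. An action $o$ is *unbeaten* if row $o$ of $A$ is nonnegative, that is, if playing $o$ is a pure equilibrium strategy.

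Both players follow the same rule and start from the uniform strategy. Their strategies then coincide at all times, so we write only one of them.

**Divergences.** For $\alpha\in(0,1)$, let $Z_\alpha=\sum_jx_j^\alpha\sigma_j^{1-\alpha}$. We call $G(x,\sigma)$ *entropic* if it is one of

$$
\mathrm{KL}(x,\sigma),\qquad \mathrm{KL}(\sigma,x),\qquad \frac{1-Z_\alpha}{\alpha(1-\alpha)},\qquad \frac{\ln Z_\alpha}{\alpha-1}.
$$

These are the KL, reverse KL, $\alpha$- and Rényi divergences. We also consider $G(x,\sigma)=\frac12\|x-\sigma\|^2$.

**Learning algorithms.** APMD with the entropy regularizer has a learning rate $\eta$, a perturbation strength $\mu$ and an update interval $T_\sigma$. It plays

$$
x^{t+1}_j\propto x^t_j\exp\Big(\eta\big(Ax^t-\mu\nabla G(x^t,\sigma^k)\big)_j\Big),\qquad k=\lfloor t/T_\sigma\rfloor,\quad \sigma^k=x^{kT_\sigma}.
$$

The gradient is taken in the first argument. The case $T_\sigma=1$ is ordinary Multiplicative Weights Update.

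The *stationary point* $x^{\mu,\sigma}$ is the unique $x\in\Delta^d$ such that $z^\top Ax-\mu G(z,\sigma)$ is maximized at $z=x$. If $G$ is entropic and $\sigma$ has full support, so does $x^{\mu,\sigma}$. The *slingshot iteration* is the idealized form of APMD,

$$
\sigma^{k+1}=x^{\mu,\sigma^k}.
$$

It is the subject of the convergence results in Theorems 5.8 and 5.9 of Abe et al. (2024).

For $k\ge1$, OMWU plays $x^k\propto\exp\big(\eta A\sum_{j<k}x^j+\eta Ax^{k-1}\big)$.

**Other notations.** We write $\|\cdot\|$ for the $\ell^2$-norm and $|A|=\max_{i,j}|A_{ij}|$. Scalar functions act on vectors coordinatewise. The relation $\xi\equiv\zeta$ means that $\xi-\zeta$ is a multiple of the all-ones vector $\mathbf 1$. Numerical inputs are written in binary.

## 3 Selection with a Fixed Slingshot Strategy

For comparison, we recall the classical result for an anchor that is never updated.

**Proposition 3.1.** *Let $G$ be the KL divergence or the squared $\ell^2$-distance, and let $\sigma$ be uniform. As $\mu\downarrow0$, the point $x^{\mu,\sigma}$ converges to the minimizer of $G(\cdot,\sigma)$ over $\Pi^*$.*

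*Proof.* For $x=x^{\mu,\sigma}$ and every $z\in\Delta^d$, we have $z^\top Ax\le\mu\,(G(z,\sigma)-G(x,\sigma))$. Since $G(\cdot,\sigma)$ is bounded, all limit points lie in $\Pi^*$. For $z\in\Pi^*$ the left side is nonnegative, so $G(x,\sigma)\le G(z,\sigma)$. Continuity and strict convexity finish the proof. ∎

This equilibrium minimizes an explicit strongly convex function over an explicit polytope. It can therefore be approximated in polynomial time.

## 4 Selection with Slingshot Strategy Updates

### 4.1 Entropic Payoff Perturbation

For a Boolean circuit $f:\{0,1\}^s\to\{0,1\}^s$, let $f^k$ denote its $k$-fold iterate. Our main theorem says that self-play computes this iterate for exponentially large $k$.

**Theorem 4.1.** *Fix an entropic $G$ and constants $\mu,\eta>0$ with $\eta\mu\le1$. Given a circuit $f$ and a string $y\in\{0,1\}^s$, one can construct in polynomial time a rational skew-symmetric matrix $A$ with $|A|\le1$, two unbeaten actions $o_+,o_-$, and an integer $T$ with the following properties. Let $\chi=+1$ if the first bit of $f^{2^s}(y)$ is $1$, and let $\chi=-1$ otherwise.*

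*(a) The slingshot iteration and OMWU put probability at least $0.99$ on $o_\chi$ at every iteration $k\ge T$.*

*(b) For every update interval $1\le T_\sigma\le T^{1/3}$, the last iterate $x^T$ of APMD puts probability at least $0.99$ on $o_\chi$.*

Part (b) includes constant intervals and the intervals $T_\sigma=\Theta(\ln T)$ considered by Abe et al. (2024).

**Corollary 4.2.** *In the same setting, each of the following is PSPACE-hard to approximate within total variation distance $0.4$:*

- *given $A$, a limit point of the slingshot iteration;*
- *given $A$, a limit point of OMWU;*
- *given $A$ and $T$, the last iterate of APMD with a constant or logarithmic update interval.*

*Proof.* Let $f$ be the transition map of a halting polynomial-space machine on $s$-bit configurations. Make halting configurations fixed points, and let the first bit indicate acceptance. The machine halts within $2^s$ steps. Any approximation in the statement puts more than half of its probability on $o_\chi$, and so reveals $\chi$. ∎

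Hence, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time selection principle describes these algorithms even coarsely.

The payoffs that drive the construction have polynomially many bits, but they are exponentially small. Equivalently, one may use integer payoffs and an exponentially small effective step size. Requiring $|A|=1$ does not remove the hardness (Remark A.1).

### 4.2 Proof Sketch of Theorem 4.1

We describe the construction and state the lemmas here. Appendix A contains their proofs and completes the proof of the theorem.

**(1) Reduction to approximate replicator orbits.** For a skew-symmetric matrix $M$, the replicator dynamics is $\frac{d}{dt}\ln x=Mx$. Let $x(t)$ be a measurable path of positive vectors with $\sum_jx_j(t)\le1$, and put $S(t)=\int_0^tx$. We call it a *$\delta$-orbit of $M$ from $x^\circ$* if, at all times,

$$
\|\ln x(t)-\ln x^\circ-MS(t)\|_\infty\le\delta. \tag{1}
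$$

All of our algorithms produce such paths when payoffs are small.

**Lemma 4.3.** *There is $C\ge1$, depending only on $G,\mu,\eta$, such that the following holds whenever $|A|\le1/C$. Let $z^k$ be the slingshot iteration, OMWU, or the sequence of slingshot strategies of APMD. Then, for some $c\in[1/C,C]$ and all $k$,*

$$
\Big\|\ln z^k-\ln z^0-c\sum_{j<k}Az^j\Big\|_\infty\le C\big(|A|+k|A|^2\big).
$$

*For APMD, $\|\ln x^t-\ln\sigma^{\lfloor t/T_\sigma\rfloor}\|_\infty\le C|A|$. For the other two rules, every unbeaten action $o$ satisfies $\ln z^l_o\ge\ln z^k_o-C|A|$ for $l\ge k\ge1$.*

We can make $\delta$ exponentially small, but the simulation lasts exponentially long. Errors must therefore grow only polynomially in time. Billiards with flat walls have this property, because reflections are isometries.

**(2) A convex billiard that computes.** A *wall* is an affine function $\ell_w(q)=\ell_w(0)-\langle n_w,q\rangle$ on $\mathbb R^D$ with $\|n_w\|=1$. A billiard trajectory moves at unit speed in the polyhedron $\{q:\ell_w(q)\ge0\text{ for all }w\in W\}$ and reflects at its walls. Our embedding produces only convex tables, so the billiard must compute without interior obstacles.

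**Lemma 4.4.** *Let $\gamma=1/320$. From $(f,y)$, one can compute walls $(\ell_w)_{w\in W}$, an initial position and velocity, and a time $H\ge7$, in time polynomial in the input size and the number of requested digits. The resulting trajectory $q(t)$ has the following properties.*

*(B1) There are times $0=s_0<s_1<\cdots$ with $7\le s_j-s_{j-1}\le8$. On $[s_{j-1},s_j]$ there is exactly one reflection, at a wall $w_j$. We have $\ell_w(q(t))\ge\gamma$ throughout this interval for $w\ne w_j$, and at both endpoints for all $w$.*

*(B2) At all times, $\ell_w(q(t))\le11$ for every $w$, and $|q_1(t)|\le\sqrt3$.*

*(B3) If $|t-H|\le3$, then $q_1(t)=\chi$.*

**(3) Embedding the billiard in a game.** The game has two *carrier* actions $c_i^\pm$ for each coordinate $i\le D$, and one action for each wall. It also has a *pool* $p$, two *triggers* $r_\pm$, two *outputs* $o_\pm$, and three idle actions. One more action is added in step (5), giving $d=2D+|W|+9$.

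By adding unused coordinates, we may assume that $D$ exceeds any given constant. Choose an integer $\Lambda$ between $(H+d)^{10}$ and twice that number, and set

$$
\varepsilon=10^{-3},\qquad \rho=\frac{\varepsilon}{2D},\qquad \beta=\Lambda^{-2},\qquad \lambda=\frac{\Lambda}{2\rho\beta^2}\le\Lambda^6,\qquad \Theta=\Lambda^{12}.
$$

Define a skew-symmetric matrix $M^\circ$ by the following entries, for $\varsigma\in\{+1,-1\}$:

$$
M^\circ(w,c_i^\pm)=\pm\lambda\beta\,n_{w,i},\qquad
M^\circ(r_\varsigma,c_1^\pm)=\pm\varsigma\lambda\beta,\qquad
M^\circ(r_\varsigma,p)=M^\circ(o_\varsigma,r_\varsigma)=\Theta.
$$

Entries not determined by these and by skew-symmetry are zero. Define a strategy $x^\circ$ by

$$
x^\circ_{c_i^\pm}=\rho e^{\pm\beta\dot q_i(0)},\qquad
x^\circ_w=\lambda^{-1}e^{-\Lambda\ell_w(q(0))},\qquad
x^\circ_p=1-4\varepsilon,\qquad x^\circ_{o_\pm}=\varepsilon,
$$

$$
x^\circ_{r_\pm}=\exp\big(-(1-5\varepsilon)\Theta H\pm\Lambda q_1(0)\big).
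$$

The remaining probability is close to $\varepsilon$ and is split equally among the idle actions.

The imbalance between $c_i^+$ and $c_i^-$ acts as a velocity. Its integral,

$$
\tilde q_i(t)=q_i(0)+\frac{S_{c_i^+}(t)-S_{c_i^-}(t)}{2\rho\beta},
$$

is stored in the log-probabilities of the wall actions. When $\tilde q$ reaches a wall, that action briefly gains probability and reverses the normal component of the velocity.

**Lemma 4.5.** *Let $x$ be a $\Lambda^{-25}$-orbit of $M^\circ$ from $x^\circ$ on $[0,t_1]$, where $t_1\le H+1$. On this interval, $\|\tilde q-q\|\le\gamma/2$ and $\sum_wx_w\le\Lambda^{-4}$, and $\tilde q$ is $2$-Lipschitz.*

**(4) Recording the answer.** Both triggers beat the pool, and their initial probabilities are chosen so that they become significant near time $H$. The sign of $\tilde q_1$ decides which one does so first. That trigger passes the probability of the pool to its own output.

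Put $a_j=\ln(d\,x_j^\circ)$. The second claim below is needed in the last step.

**Lemma 4.6.** *In the setting of Lemma 4.5, if $t_1=H+1$, then $x_{o_\chi}(H+1)\ge1-6\varepsilon$. For any $t_1\le H+1$, we have $\langle a,S(t)\rangle\ge t$ on $[0,t_1]$.*

**(5) Starting from the uniform strategy.** Extend $M^\circ$ to a skew-symmetric matrix $M$ by adding an action $0$ with

$$
M(j,0)=\Lambda^{120}a_j\qquad(j\ne0).
$$

This action disappears almost at once, and in doing so moves the other probabilities to $x^\circ$. Both outputs remain unbeaten, since $a_{o_\pm}=\ln(d\varepsilon)>0$.

**Lemma 4.7.** *Every $\Lambda^{-50}$-orbit of $M$ from the uniform strategy with values in $\Delta^d$ satisfies $x_{o_\chi}(t)\ge1-7\varepsilon$ at all times $t\ge H+2$ in its domain.*

The matrix $A$ is a small multiple of a rational approximation of $M$. Lemmas 4.3 and 4.7 then give the theorem.

## 5 Squared $\ell^2$-Payoff Perturbation

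With the squared $\ell^2$-distance, the slingshot iteration is the proximal point method and is nonexpansive. It cannot amplify a small difference as in step (4). Its limit is still intractable.

**Theorem 5.1.** *Fix a rational $\mu>0$, and let $G(x,\sigma)=\frac12\|x-\sigma\|^2$. Given a rational skew-symmetric $d\times d$ matrix, it is NP-hard to approximate the limit of the slingshot iteration within $\ell^2$-distance $1/d$.*

The proof is in Appendix B. The strategy oscillates at many frequencies and thereby scans all cuts of a graph. One extra action is played if and only if a large cut exists, and playing it permanently shifts the limit.

## 6 Related Literature

Much of the work on last-iterate convergence concerns its speed. Abe et al. (2024, 2025) proved rates for the squared $\ell^2$-perturbation. Wei et al. (2021) proved a linear rate for OMWU when the equilibrium is unique, and Orabona (2026) studied its asymptotic convergence. On the negative side, Cai et al. (2024, 2025) and Lazarsfeld et al. (2026) showed that OMWU can be very slow. Our walls and triggers use the mechanism identified by Cai et al. (2024): an action with negligible probability retains its cumulative payoff and can return much later. Those lower bounds concern the time needed to approach an equilibrium. They do not address the difficulty of identifying the limit.

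The closest simulation results are due to Andrade et al. (2021, 2023). They showed that replicator dynamics in general matrix games can approximate arbitrary dynamical systems and can simulate Turing machines. Their games are not restricted to be zero-sum. Chaotic behavior is known in zero-sum games for dynamics that do not converge (Sato et al., 2002; Cheung & Piliouras, 2019). Theorem 4.1 concerns zero-sum games and convergent algorithms.

PSPACE-hardness of the solution chosen by a particular algorithm is known for Lemke–Howson and homotopy methods in general-sum games (Goldberg et al., 2013), and for the simplex method (Fearnley & Savani, 2015). Chatziafratis et al. (2019) encoded polynomial-space computation in online gradient descent on a designed sequence of losses. We know of no earlier result of this kind for self-play in a fixed zero-sum game.

Several ingredients of our proofs are classical. Hofbauer (1996) and Bailey & Piliouras (2019) studied the Hamiltonian structure of zero-sum learning. Rom-Kedar & Turaev (2012) survey billiards as limits of steep potentials. Computation by reflections goes back to Fredkin & Toffoli (1982) and Reif et al. (1994), whose devices use colliding balls or arrangements of optical elements. We also use the reversible simulations of Bennett (1973, 1989) and Toffoli (1980). Encoding NP-hard problems in sparse trigonometric polynomials, as in Appendix B, goes back to Plaisted (1984).

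## 7 Conclusion

A fixed slingshot strategy selects the solution of a convex program. Updating it makes the selected equilibrium PSPACE-hard to predict for entropic perturbations, and NP-hard for the squared $\ell^2$-perturbation. These are worst-case results under full feedback, and the payoffs span an exponential range. We do not know whether hardness persists for payoffs in $\{-1,0,1\}$ with a constant step size, or whether the Euclidean problem is PSPACE-hard.

## A Proofs for Section 4

In A.1, implied constants depend only on $G,\mu,\eta$, and vector errors are measured in $\|\cdot\|_\infty$. In A.3–A.5, implied constants are absolute, $d$ is larger than an absolute constant, and differential relations hold almost everywhere.

### A.1 Proof of Lemma 4.3

For positive strategies $x,\sigma$, put $\xi=\ln x-\ln\sigma$. If $\xi\equiv\zeta$ and $\|\zeta\|_\infty\le1$, normalization gives

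$$
\xi=\zeta-\ln\langle\sigma,e^\zeta\rangle\mathbf 1=\zeta-\langle\sigma,\zeta\rangle\mathbf 1+O(\|\zeta\|_\infty^2). \tag{2}
$$

Taking $\zeta=\xi$ shows that $\langle\sigma,\xi\rangle=O(\|\xi\|_\infty^2)$ when $\|\xi\|_\infty\le1$. Also, $\langle\sigma,A\sigma\rangle=0$.

Direct differentiation gives $\nabla G(x,\sigma)\equiv\kappa'\Phi(\xi)$. For KL, $\Phi(\xi)=\xi$. Otherwise $\Phi(\xi)=(1-e^{-\nu\xi})/\nu$, where $\nu=1$ for reverse KL and $\nu=1-\alpha$ for the other two divergences. For Rényi, $\kappa'=\alpha/Z_\alpha$ and we set $\kappa=\alpha$. In the other cases, $\kappa'=\kappa=1$.

Since $Z_\alpha\le1$, we always have $\kappa'\ge\kappa$ and $\langle x,\Phi(\xi)\rangle\ge0$. If $\|\xi\|_\infty\le1$, then $Z_\alpha=\langle\sigma,e^{\alpha\xi}\rangle=1+O(\|\xi\|_\infty^2)$, so

$$
\nabla G(x,\sigma)\equiv\kappa\xi+O(\|\xi\|_\infty^2). \tag{3}
$$

*Slingshot iteration.* For $x=x^{\mu,\sigma}$, optimality reads $\mu\kappa'\Phi(\xi)\equiv Ax$. We have $\min_j\xi_j\le0\le\max_j\xi_j$, and $\Phi$ is increasing with $\Phi(0)=0$. Hence $\|\Phi(\xi)\|_\infty\le2|A|/(\mu\kappa)$. It follows that $\xi=O(|A|)$ and $Ax=A\sigma+O(|A|^2)$. By (2) and (3),

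$$
\xi=\frac{A\sigma}{\mu\kappa}+O(|A|^2).
$$

Summing over iterations proves the first claim. For an unbeaten action $o$,

$$
\mu\kappa'\big(\Phi(\xi_o)-\langle x,\Phi(\xi)\rangle\big)=(Ax)_o\ge0.
$$

Thus $\xi_o\ge0$, and the probability of $o$ never decreases.

*APMD.* Within one interval, let $\sigma$ be the slingshot strategy, and let $\xi^t$ be the log-ratio after $t$ steps. Then $\xi^0=0$. While $\xi^t$ is small, (2) and (3) give

$$
\xi^{t+1}=(1-\eta\mu\kappa)\xi^t+\eta A\sigma+O(|A|^2+\|\xi^t\|_\infty^2).
$$

For small $|A|$, induction yields $\|\xi^t\|_\infty\le2|A|/(\mu\kappa)$ for all $t$. Summing the geometric series, we obtain, uniformly in $t$,

$$
\xi^t=\frac{1-(1-\eta\mu\kappa)^t}{\mu\kappa}A\sigma+O(|A|^2).
$$

At $t=T_\sigma$, the coefficient lies in $[\eta,1/(\mu\kappa)]$. This proves both claims about APMD.

*OMWU.* Each step changes $\ln x^k$ by $O(|A|)$. For $k\ge1$, we have $\ln x^{k+1}-\ln x^k\equiv\eta A(2x^k-x^{k-1})$. By (2), this increment equals $\eta Ax^k+O(|A|^2)$, which proves the first claim.

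Let $\hat x^k\propto\exp(\eta A\sum_{j<k}x^j)$. We use the following consequence of Lemma 1 of Wei et al. (2021): if $\eta|A|\le1/8$ and $z\in\Pi^*$, then

$$
\mathrm{KL}(z,\hat x^k)+\tfrac1{16}\mathrm{KL}(\hat x^k,x^{k-1})
$$

is nonincreasing for $k\ge1$. When $z$ is the pure strategy $o$, this quantity is $-\ln x_o^k+O(|A|)$. The last claim follows. ∎

### A.2 Proof of Lemma 4.4

**A reversible circuit.** We first recall Bennett's construction. Use $s$-bit registers, including auxiliary registers $R_1,\dots,R_s$ that start at zero. Let $U_0(P,Q)$ be the move $Q\leftarrow Q\oplus f(P)$. Let $U_l(P,Q)$ be the sequence

$$
U_{l-1}(P,R_l),\qquad U_{l-1}(R_l,Q),\qquad U_{l-1}(P,R_l).
$$

By induction, $U_l$ performs $Q\leftarrow Q\oplus f^{2^l}(P)$ and restores the auxiliary registers. The sequence $U_s$ has $3^s$ moves. The registers used in move $t$ can be read from the ternary digits of $t$.

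Add a counter $t$ modulo $4^s$. Let $F$ perform move $t$, if $t<3^s$, and then increment the counter. Each move is an involution. Hence $F$ is a bijection, and both $F$ and $F^{-1}$ have polynomial-size circuits.

A Toffoli gate flips its third bit when its first two bits are true. For any circuit $g$, the map $(z,z')\mapsto(z,z'\oplus g(z))$ has a polynomial-size Toffoli circuit with constant ancillas that it restores (Bennett, 1973; Toffoli, 1980). Applying this to $F$ and $F^{-1}$, and then swapping registers, implements

$$
(z,0)\mapsto(z,F(z))\mapsto(0,F(z))\mapsto(F(z),0).
$$

Start with $P=y$, $Q=0$ and $t=0$, and write true and false as $+1$ and $-1$. After ordering the bits suitably, we have a Toffoli circuit $\mathcal C$ with $m$ gates and a string $b^0\in\{\pm1\}^n$ such that the first bit of $\mathcal C^{3^s}(b^0)$ is $\chi$.

**One gate.** Fix an input $b=(b_1,b_2,b_3)\in\{\pm1\}^3$. Let $\varphi_0=0$ if $b_3=1$, and $\varphi_0=\pi$ otherwise. For $i=0,\dots,8$, set

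$$
\varphi_i=\varphi_0+\frac\pi8\cdot
\begin{cases}i&\text{if }b_1=b_2=1,\\ \min(i,8-i)&\text{otherwise,}\end{cases}
$$

$$
\omega_i(b)=\Big(b_1\big(1+\tfrac{\sin\varphi_i}{\sqrt2}\big),\ b_2\big(1-\tfrac{\sin\varphi_i}{\sqrt2}\big),\ \cos\varphi_i\Big),\qquad P_i(b)=(-1)^i\omega_i(b).
$$

Then $P_0(b)=b$, and $P_8(b)$ is the output of the gate. The points $\omega_i(b)$ have norm $\sqrt3$ and move along a unit circle in angular steps of $\pi/8$. Consequently,

$$
\|P_{i+1}(b)-P_i(b)\|^2=12-4\sin^2(\pi/16)
$$

for all $i<8$ and all $b$.

For $b'\ne b$, the distance $\Delta=\|\omega_i(b)-\omega_i(b')\|$ is at least $2-\sqrt2$. Indeed, if the control bits agree, the angles differ by $\pi$ and $\Delta=2$. Otherwise, in one coordinate the two points have opposite signs and absolute values at least $1-1/\sqrt2$.

Since the two points have equal norms, $2\langle\omega_i(b),\omega_i(b)-\omega_i(b')\rangle=\Delta^2$. Thus, for $i'\in\{0,\dots,8\}$ with $|i'-i|=1$,

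$$
\begin{aligned}
\langle P_i(b)-P_{i'}(b),\,P_i(b)-P_i(b')\rangle
&=\Delta^2+\langle\omega_{i'}(b)-\omega_i(b),\,\omega_i(b)-\omega_i(b')\rangle\\
&\ge\Delta(\Delta-\pi/8)\ge\tfrac1{10}.
\end{aligned}\tag{4}
$$

**The trajectory.** Take $D=n+9m$. The first $n$ coordinates hold the bits. The others form a clock with nine *phases* per gate.

In phase $i$ of a gate with input $b$, define a vertex as follows. The three coordinates of the gate equal $P_i(b)$, and the other bits keep their current values. The clock equals $5e_k$, where $e_k$ is the basis vector assigned to this phase. The *type* of the vertex is the pair $(k,b)$.

Run $\mathcal C$ repeatedly through $b^0$, forward and backward in time, and join consecutive vertices by segments. Between two gates only the clock moves, and the segment has length $5\sqrt2$. Every segment within a gate has length $L=\sqrt{62-4\sin^2(\pi/16)}$. Both lengths lie in $[7,8]$.

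Traverse this path at unit speed. Start at the midpoint of the segment that enters the first gate with bits $b^0$, and let $s_j$ be the successive midpoint times. One pass through $\mathcal C$ takes time $m(8L+5\sqrt2)$, whatever the bits are. Hence (B3) holds with $H=3^sm(8L+5\sqrt2)$.

**The walls.** For a vertex $X$ with neighbors $X_-$ and $X_+$, define

$$
\nu=\frac{X-X_-}{\|X-X_-\|}+\frac{X-X_+}{\|X-X_+\|},\qquad
\ell(q)=\frac{\langle\nu,X-q\rangle}{\|\nu\|}.
$$

The vector $\nu$ is the incoming unit velocity minus the outgoing one, so reflection in $\{\ell=0\}$ turns the first into the second. It is supported on three clock coordinates and the three coordinates of the gate. Therefore $\ell$ depends only on the type of $X$. Use this formula for every type, giving $|W|=72m$ walls.

Let $X'$ be a vertex of another type. If it has the same phase, (4) shows that both numbers $\langle X-X_\pm,X-X'\rangle$ are nonnegative and at least one is $1/10$ or more. A segment between gates contributes zero here. If $X'$ has another phase, we use that every bit coordinate has absolute value at most $\sqrt3$:

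$$
\langle X-X_\pm,X-X'\rangle\ge25-2\sqrt3(\sqrt3+3)>8.
$$

Segments have length at most $8$ and $\|\nu\|\le2$. In both cases, therefore, $\ell(X')\ge1/160=2\gamma$.

Each wall thus vanishes at vertices of its own type and is at least $2\gamma$ at all other vertices. Since walls are affine, the path is a billiard trajectory and satisfies (B1). Each normal has at most six nonzero coordinates, which gives $\ell_w(q(t))\le\sqrt{75+36}<11$ and hence (B2). All the required data are given by explicit formulas. ∎

### A.3 Proof of Lemma 4.5

Put $\delta=\Lambda^{-25}$ and $\bar x_j=x_j^\circ e^{(M^\circ S)_j}$, so that $|\ln x_j-\ln\bar x_j|\le\delta$. Let $\phi_\pm=\Theta S_{r_\pm}$. Since $\bar x_{o_\pm}=\varepsilon e^{\phi_\pm}\le e^\delta$, we have

$$
0\le\phi_\pm\le7. \tag{5}
$$

**Equations of motion.** Define $u=\dot q(0)-\lambda\sum_wS_wn_w$. The definitions of $M^\circ$ and $x^\circ$ give

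$$
\lambda\bar x_w=e^{-\Lambda\ell_w(\tilde q)},\qquad
\bar x_{c_i^\pm}=\rho\exp\big(\pm\beta u_i+O(\Lambda^{-8})\big).
$$

The error comes from the triggers and is at most $7\lambda\beta/\Theta$, by (5). Consider the energy

$$
E=\tfrac12\|u\|^2+\Lambda^{-1}\sum_we^{-\Lambda\ell_w(\tilde q)}.
$$

While $E\le1$, we have $\dot{\tilde q}_i=\beta^{-1}\sinh(\beta u_i)+O(\Lambda^{-6})=u_i+O(\Lambda^{-4})$. We also have $\dot u=-\lambda\sum_wx_wn_w$. Since $D\le\Lambda^{1/10}$, these imply

$$
\|\dot{\tilde q}-u\|\le\Lambda^{-3},\qquad
\Big\|\dot u+\sum_we^{-\Lambda\ell_w(\tilde q)}n_w\Big\|\le\Lambda^{-3}. \tag{6}
$$

It follows that $\dot E=O(\Lambda^{-2})$. As $E(0)\le0.6$ and $H\le\Lambda^{1/10}$, the bound $E\le1$ holds throughout. Thus $\|\dot{\tilde q}\|\le2$ and $\sum_wx_w\le2\Lambda/\lambda\le\Lambda^{-4}$.

**One reflection.** We work up to the first time, if any, at which $\|\tilde q-q\|=\gamma/2$. On $[s_{j-1},s_j]$, the walls other than $w=w_j$ contribute at most $|W|e^{-\Lambda\gamma/2}\le\Lambda^{-3}$ to (6). The motion parallel to $w$ is therefore free up to an error $O(\Lambda^{-3})$.

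For the normal motion, put $h=\ell_w(\tilde q)$ and $v=-\langle n_w,u\rangle$. Measure time from $s_{j-1}$, with initial values $h_0\ge\gamma/2$ and $v_0$. Both $h$ and $v$ are $O(1)$, and

$$
\dot h=v+O(\Lambda^{-3}),\qquad \dot v=e^{-\Lambda h}+O(\Lambda^{-3}),\qquad e^{-\Lambda h}\le\Lambda.
$$

Differentiating $v^2+2e^{-\Lambda h}/\Lambda$ shows that it equals $v_0^2+O(\Lambda^{-2})$. Hence

$$
\frac d{dt}(hv)=v_0^2+\Big(h-\frac2\Lambda\Big)e^{-\Lambda h}+O(\Lambda^{-2}).
$$

The middle term has integral $O(\Lambda^{-1/2})$. To see this, note first that it is $O(e^{-\sqrt\Lambda})$ where $h>\Lambda^{-1/2}$. Elsewhere $|h-2/\Lambda|=O(\Lambda^{-1/2})$, because $h\ge-(\ln\Lambda)/\Lambda$. Finally, the equation for $\dot v$ gives $\int e^{-\Lambda h}dt=O(1)$.

Integrating twice, we obtain

$$
hv=v_0(h_0+v_0t)+O(\Lambda^{-1/2}),\qquad
h^2=(h_0+v_0t)^2+O(\Lambda^{-1/2}). \tag{7}
$$

Together with the lower bound on $h$, this gives $h=|h_0+v_0t|+O(\Lambda^{-1/4})$.

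**Accumulation of errors.** Let $e_j=\|\tilde q(s_j)-q(s_j)\|$ and $e'_j=\|u(s_j)-\dot q(s_j)\|$, so $e_0=e'_0=0$. Consider the folding map that reflects $\{\ell_w<0\}$ across the wall and fixes the other half-space. It is $1$-Lipschitz.

On $[s_{j-1},s_j]$, the path $q$ is the fold of its own free flight. We have just shown that the same is true of $\tilde q$ up to $O(\Lambda^{-1/4})$. Thus, on this interval,

$$
\|\tilde q-q\|\le e_{j-1}+8e'_{j-1}+O(\Lambda^{-1/4}).
$$

If $e_{j-1}+8e'_{j-1}\le\gamma/2$, then (B1) gives $h_0+v_0t\le-\gamma/2$ at the right endpoint. There, (7) yields $v=-v_0+O(\Lambda^{-1/4})$. Reflection preserves distances between velocities, so

$$
e'_j\le e'_{j-1}+O(\Lambda^{-1/4}).
$$

There are at most $H$ intervals. By induction, all errors are $O(H^2\Lambda^{-1/4})=O(\Lambda^{-1/20})$. Neither of the two thresholds $\gamma/2$ is ever reached. ∎

### A.4 Proof of Lemma 4.6

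Keep the notation of A.3, and put $\phi=\phi_++\phi_-$. Then

$$
\bar x_p=(1-4\varepsilon)e^{-\phi},\qquad \bar x_{o_\pm}=\varepsilon e^{\phi_\pm},\qquad
\ln\bar x_{r_\pm}=\Theta\big(S_p-S_{o_\pm}-(1-5\varepsilon)H\big)\pm\Lambda\tilde q_1. \tag{8}
$$

Let $t^*$ be the first time at which $\varepsilon e^\phi=1-5\varepsilon$, or $t_1$ if there is no such time. On $[0,t^*]$ we have $\phi\le7$.

**Growth of the triggers.** Let $J=\{p,r_+,r_-,o_+,o_-\}$. Skew-symmetry gives

$$
\frac d{dt}\sum_{j\in J}\bar x_j
=\sum_{j,k\in J}(\bar x_j-x_j)M^\circ_{jk}x_k+\Lambda\dot{\tilde q}_1(\bar x_{r_+}-\bar x_{r_-})
=O(\Theta\delta+\Lambda\dot\phi/\Theta).
$$

Integrate this, and use (8) and $e^{\phi_+}+e^{\phi_-}\le e^\phi+1$, to obtain

$$
\bar x_{r_+}+\bar x_{r_-}\ge(1-e^{-\phi})(1-4\varepsilon-\varepsilon e^\phi)-O(\Theta\delta H+\Lambda\phi/\Theta).
$$

On $[0,t^*]$, the product on the right is at least $\varepsilon\phi/8$. Since $\dot\phi=\Theta(x_{r_+}+x_{r_-})$, we get

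$$
\dot\phi\ge\varepsilon\Theta\phi/10-O(\Theta^2\delta H).
$$

Now $\Theta^2\delta H^2\le1$ and $\phi\le7$, so integration gives $\Theta\int_0^{t^*}\phi\,dt=O(1)$. By (8), $x_p-x_{o_\pm}=1-5\varepsilon+O(\phi+\delta)$. Consequently,

$$
\ln x_{r_\pm}(t)=(1-5\varepsilon)\Theta(t-H)\pm\Lambda\tilde q_1(t)+O(1)\qquad(0\le t\le t^*). \tag{9}
$$

Since $|\tilde q_1|\le2$, we have $x_{r_\pm}\le e^{-\Theta/2}$ for $t\le\min(t^*,H-1)$. During that period, $\phi\le2\Theta He^{-\Theta/2}\le e^{-\Lambda}$. In particular, $t^*\ge\min(t_1,H-1)$.

**The first claim.** Suppose that $t_1=H+1$. Equation (9) cannot hold at $H+1$, since probabilities are at most one. Thus $t^*<H+1$ and $\varepsilon e^{\phi(t^*)}=1-5\varepsilon$.

On $[H-1,t^*]$, Lemma 4.5 and (B3) give $\chi\tilde q_1\ge0.9$. By (9), $x_{r_{-\chi}}\le e^{-\Lambda}x_{r_\chi}$ there. Hence $\phi_{-\chi}(t^*)\le8e^{-\Lambda}$. As $\phi_\chi$ is nondecreasing,

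$$
x_{o_\chi}(H+1)\ge(1-5\varepsilon)\exp(-8e^{-\Lambda}-\delta)\ge1-6\varepsilon.
$$

**The second claim.** We bound the contributions to $\langle a,S(t)\rangle$.

- The pool has $a_p\ge\ln d-1$ and $S_p(t)\ge0.9\min(t,H-1)\ge t/2$.
- Carriers, outputs and idle actions have $a_j\ge-O(1)$, using $d\ge2D$ for the carriers. Together they contribute at least $-O(t)$.
- Walls have $a_w\ge-O(\Lambda)$ by (B2), and their total probability is at most $\Lambda^{-4}$. They contribute at least $-t$.
- Triggers have $a_{r_\pm}\ge-\Theta H$. For $t\le H-1$, they contribute at least $-2\Theta He^{-\Theta/2}t\ge-t$. For $t\ge H-1$, (5) bounds their contribution below by $-14H\ge-28t$.

The sum is at least $(\frac12\ln d-O(1))t$, which is at least $t$ for large $d$. ∎

### A.5 Proof of Lemma 4.7

Put $\theta(t)=\Lambda^{120}S_0(t)$, a continuous nondecreasing function. Note that $|M^\circ|\le\Lambda^{12}$ and $\|a\|_\infty\le\Lambda^{13}$. By (1),

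$$
\ln x_j=-\ln d+\theta a_j+(M^\circ S)_j+O(\Lambda^{-50})\qquad(j\ne0), \tag{10}
$$

$$
\ln x_0=-\ln d-\Lambda^{120}\langle a,S\rangle+O(\Lambda^{-50}). \tag{11}
$$

Products with $M^\circ$ or $a$ omit coordinate $0$. Let $t_0=\Lambda^{-70}$ and $t'=\Lambda^{-55}$.

**The strategy reaches $x^\circ$.** Define $g(\theta)=d^{-1}\sum_{j\ne0}e^{\theta a_j}$. For $t\le t'$, equation (10) and $\sum_jx_j=1$ give

$$
x_0=1-g(\theta)+O(\Lambda^{-43}).
$$

The function $g$ is convex, with $g(0)=1-1/d$ and $g(1)=1$. It lies below the line $1+(\theta-1)/d$ on $[0,1]$ and above it on $[1,\infty)$.

Since $x_0\ge0$, it follows that $\theta(t')\le1+O(d\Lambda^{-43})$. On the other hand, if $\theta(t_0)<1$, then

$$
1>\theta(t_0)=\Lambda^{120}\int_0^{t_0}x_0\,dt\ge\Lambda^{50}\Big(\frac{1-\theta(t_0)}d-O(\Lambda^{-43})\Big).
$$

These two bounds give $|\theta-1|\le\Lambda^{-41}$ on $[t_0,t']$.

**Action $0$ does not return.** Let $\bar t$ be the largest time in $[t',t_0+H+1]$ with $\theta(\bar t)\le1+\Lambda^{-40}$. On $[t_0,\bar t]$, we have $\|(\theta-1)a\|_\infty\le\Lambda^{-27}$. Also, $\|M^\circ S(t_0)\|_\infty\le\Lambda^{-58}$. By (10), the shifted path $x(t_0+\cdot)$, without coordinate $0$, is a $\Lambda^{-25}$-orbit of $M^\circ$ from $x^\circ$ on $[0,\bar t-t_0]$.

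For $t\in[t',\bar t]$, Lemma 4.6 now gives

$$
\langle a,S(t)\rangle\ge t-t_0-\Lambda^{13}t_0\ge t'/2.
$$

By (11), $x_0\le\exp(-\Lambda^{65}/2)$ on this interval. Hence $\theta(\bar t)\le1+2\Lambda^{-41}$. By continuity, $\bar t=t_0+H+1$.

Lemma 4.6 yields $x_{o_\chi}(\bar t)\ge1-6\varepsilon$. Since $o_\chi$ is unbeaten, $(MS)_{o_\chi}$ is nondecreasing. By (1), at all later times $x_{o_\chi}\ge(1-6\varepsilon)e^{-2\Lambda^{-50}}\ge1-7\varepsilon$. ∎

### A.6 Proof of Theorem 4.1

Take $D$, and hence $\Lambda$, large relative to the constant $C$ of Lemma 4.3. Set $N=\Lambda^{200}$. Choose a rational skew-symmetric matrix $\tilde M$ with $|\tilde M-M|\le N^{-10}$, keeping the rows of $o_\pm$ nonnegative. Output

$$
A=N^{-10}\tilde M,\qquad T=N^{18}.
$$

This takes polynomial time. Both $d$ and $\ln\Lambda$ are polynomial in the input size, and $|M|\le\Lambda^{133}$. The numbers $a_j$ for walls and triggers are computed directly as logarithms, so their tiny probabilities never need to be written out.

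Let $z^k$ and $c$ be as in Lemma 4.3, and put $\tau=cN^{-10}$. Define $x(t)=z^{\lfloor t/\tau\rfloor}$ on $[0,T\tau]$. Then $\tilde MS(k\tau)=c\sum_{j<k}Az^j$. The error in (1) with respect to $M$ is at most

$$
C(|A|+T|A|^2)+\tau|\tilde M|+T\tau|\tilde M-M|=O(C\Lambda^{-134})\le\Lambda^{-50}.
$$

Since $N^{12}\tau\ge H+2$, Lemma 4.7 gives

$$
z^k_{o_\chi}\ge0.993\qquad(N^{12}\le k\le T).
$$

For the slingshot iteration and OMWU, the last claim of Lemma 4.3 gives probability at least $0.99$ at all later iterations. This proves (a).

For APMD, $T_\sigma\le N^6$ implies $N^{12}\le\lfloor T/T_\sigma\rfloor\le T$. The comparison between $x^T$ and its slingshot strategy in Lemma 4.3 proves (b). ∎

**Remark A.1.** Round the entries of the three idle actions identically. Their probabilities are then equal at every iteration. Adding a rock-paper-scissors game with payoffs $\pm1$ among them leaves every payoff vector along the trajectories unchanged. Hence Theorem 4.1 also holds with $|A|=1$.

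## B Proof for Section 5

We prove Theorem 5.1 by a reduction from MAX-CUT. Rescaling the matrix allows us to assume $\mu=1$.

**A trigonometric polynomial.** Let a graph have vertices $1,\dots,n$ and a nonempty edge set $E$. We must decide whether it has a cut of size at least $K$, and we may assume $|E|/2<K\le|E|$. Put $m=2|E|$, $B=13m$ and $\vartheta=4K-m-2\ge0$. Define

$$
F(t)=-2\sum_{\{i,j\}\in E}\cos(B^it)\cos(B^jt)=-\sum_{l=1}^m\cos(\omega_lt),
$$

where the frequencies $\omega_l$ are the numbers $|B^i\pm B^j|$.

A multilinear function on a cube is maximized at a vertex. So if there is no cut of size at least $K$, then $F\le\vartheta-2$ everywhere.

Suppose instead that a vertex set $I$ defines such a cut, and take $t^*=\pi\sum_{i\in I}B^{-i}\in(0,\pi]$. Since $B$ is even, $B^jt^*$ is within $2\pi/B$, modulo $2\pi$, of $\pi$ if $j\in I$ and of $0$ otherwise. Hence

$$
F(t^*)\ge4K-m-4\pi m/B\ge\vartheta+1.
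$$

Set $\tau=(16mB^n)^{-2}$. Let $\Gamma_k$ be a sum of $k$ independent exponential variables with mean one. Its characteristic function gives

$$
F_k:=-\sum_l\operatorname{Re}\,(1-\mathrm i\tau\omega_l)^{-k}=\mathbb E\,F(\tau\Gamma_k).
$$

In a no-instance, $F_k\le\vartheta$ for every $k$. In a yes-instance, take $k=\lceil t^*/\tau\rceil$. Then $\mathbb E|\tau\Gamma_k-t^*|\le\tau\sqrt k+\tau\le4\sqrt\tau$. Since $F$ is $2mB^n$-Lipschitz, $F_k\ge\vartheta+1/2$.

**The game.** Let $N$ be the smallest power of four with $\sqrt N\ge50m(2m+6)$. There are $N$ ordinary actions and one extra action $r$, so $d=N+1$.

Take $2m+1$ nonconstant rows of the Sylvester–Hadamard matrix of order $N$, divide them by $\sqrt N$, and call the resulting matrix $U$. Then $UU^\top$ is the identity and $U\mathbf 1=0$. Identify $\mathbb R^{2m+1}$ with pairs $(z,w)\in\mathbb C^m\times\mathbb R$, and set

$$
\varrho=\frac1{10m\sqrt N},\qquad Y^0=\varrho(\mathbf 1,0),\qquad \nu=-(\mathbf 1,1),\qquad
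\Omega(z,w)=\big((\mathrm i\tau\omega_lz_l)_l,\,0\big).
$$

Write $x_{[N]}$ for the ordinary coordinates of $x$. Define

$$
Y(x)=Y^0+Ux_{[N]},\qquad g(x)=\langle\nu,Y(x)\rangle-\varrho\vartheta,
$$

and extend both functions linearly from the hyperplane $\mathbf 1^\top x=1$. Define the rational skew-symmetric matrix $A$ by

$$
x'^\top Ax=\langle Y(x'),\Omega Y(x)\rangle+x'_r\,g(x)-x_r\,g(x').
$$

On that hyperplane, $Ax\equiv\big(U^\top(\Omega Y(x)-x_r\nu),\ g(x)\big)$.

**The trajectory.** We first start from $\sigma^0=(\mathbf 1/N,0)$ and drop the nonnegativity constraints on the ordinary actions. Write $Y^k=Y(\sigma^k)=(z^k,w^k)$. The optimality conditions become

$$
Y^k=Y^{k-1}+\Omega Y^k-\sigma_r^k\nu,\qquad
\sigma_r^k=\max\Big\{0,\ \sigma_r^{k-1}+\frac N{N+1}g(\sigma^k)\Big\}, \tag{12}
$$

$$
\sigma^k_{[N]}=\frac{1-\sigma_r^k}N\mathbf 1+U^\top(Y^k-Y^0).
$$

Since $\vartheta\ge0$, the point $(\mathbf 1/N-U^\top Y^0,0)$ is fixed. The update is the resolvent of a maximal monotone operator, so it is nonexpansive. Both $\|Y^k\|$ and $\sigma_r^k$ are therefore at most $\varrho\sqrt m\le0.1$. It follows that

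$$
\|U^\top(Y^k-Y^0)\|_\infty\le\sqrt{3m/N}\cdot2\varrho\sqrt m<0.4/N.
$$

All ordinary probabilities remain positive. Thus (12) also describes the iteration on the simplex.

By (12), $w^k=\sum_{j=1}^k\sigma_r^j$ is nondecreasing. Moreover, $z_l^k=(z_l^{k-1}+\sigma_r^k)/(1-\mathrm i\tau\omega_l)$, and the denominator has modulus at least one. Hence

$$
\big|g(\sigma^k)-\varrho(F_k-\vartheta)\big|\le(m+1)w^k.
$$

In a no-instance, the sequence with $\sigma_r^k=0$ for all $k$ satisfies (12). By uniqueness it is the trajectory, so $w^k=0$ throughout.

In a yes-instance, choose $k\ge1$ with $F_k\ge\vartheta+1/2$. Then

$$
2w^k\ge2\sigma_r^k\ge g(\sigma^k)\ge\varrho/2-(m+1)w^k.
$$

The limit therefore has $w\ge\varrho/(2m+6)\ge5/N$.

Finally, the uniform strategy on all $d$ actions is within distance $1/N$ of $\sigma^0$. Both trajectories converge by Theorem 5.8 of Abe et al. (2024), and by nonexpansiveness their limits are within $1/N$. The coordinate $w$ is $1$-Lipschitz in the strategy. A $1/d$-approximation of the limit from the uniform strategy thus has $w<2/N$ in a no-instance and $w>3/N$ in a yes-instance. The construction takes polynomial time, which completes the reduction. ∎
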